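\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The optimal number of measurements for restricted isometries with non-Gaussian constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decoders with an $\ell_p$ fidelity constraint, $p>2$, are analyzed through the restricted isometry property RIP$_{p,2}$. For order $s$, constant $\delta$ and $N$ columns, about $(\delta^{-2}s\log(N/s))^{p/2}$ Gaussian measurements were known to suffice, and about $s^{p/2}$ measurements were known to be necessary. We determine the optimal number over all matrices, simultaneously in $s$, $N$ and $\delta$, up to constants depending only on $p$. For $s\geqslant\delta^{-2/(p-2)}$ and $N\geqslant s/\delta$, it is $\delta^{-1}s^{p/2}\log(N/s)$ when $p$ is an even integer. For every other $p$ it is larger by exactly the factor $(\log(1/\delta))^{p/2-1}$. In particular, Gaussian matrices are not optimal. The method also gives, up to logarithmic factors, the dependence on the distortion in Dvoretzky's theorem for arbitrary high-dimensional subspaces of $\ell_p^m$ with $p$ not even. Finally, for fixed $\delta$ we find the optimal number of measurements under prior support information.
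\end{abstract}

\section{Introduction}

Compressive sensing recovers a sparse or compressible signal $x\in\R^N$ from measurements $y=\Phi x+e$, where $\Phi\in\R^{m\times N}$ has few rows \cite{crt,donoho}. If the error $e$ comes from a uniform quantizer, it is bounded rather than Gaussian. Jacques, Hammond and Fadili \cite{jhf} therefore proposed the decoder BPDQ$_p$, which measures the residual in $\ell_p$ with $p>2$.

An estimate $\widetilde T$ of the support can be exploited by lowering the weights of the $\ell_1$ norm on $\widetilde T$ \cite{vaswani,fmsy}. Liu and Liang \cite{ll} combined the two ideas in the model $\omega$-BPDQ$_p$,
$$
\min_{z}\ \sum_j\omega_j|z_j|\quad\text{subject to}\quad\|\Phi z-y\|_p\leqslant\epsilon .
$$
They studied it under a restricted isometry property, RIP$_{p,q}$, and under a weighted robust null space property, $\omega$-RNSP$_{p,q}$. They stressed that matrices with these properties must be shown to exist, and observed that the available bound on $m$ is much larger for the first property. We ask how many measurements that property really needs.

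For $p,q\in[2,\infty)$, only two cases occur at large order $s$. Indeed, the spaces $\ell_q^s$ embed into $L_p$ with bounded distortion only if $q=p$ or $q=2$, as follows from \cite{kp}. For $q=p>2$, Allen-Zhu, Gelashvili and Razenshteyn \cite{agr} showed that the answer is $s^p$ up to logarithmic factors. The case used in dequantization is $q=2$. Let $m_p(s,N,\delta)$ be the least number of rows of a matrix with $N$ columns that satisfies RIP$_{p,2}$ of order $s$ with constant $\delta$ (see Definition \ref{def:rip}). The known bounds are
\begin{equation}\label{eq:known}
s^{p/2}\ \lesssim\ m_p(s,N,\delta)\ \lesssim\ \Big(\delta^{-2}s\log\frac{eN}{s\delta}\Big)^{p/2}.
\end{equation}
The upper bound is proved with Gaussian matrices in \cite{jhf}. The lower bound is noted by Dirksen, Lecu\'e and Rauhut \cite{dlr}, and goes back to the study of Euclidean subspaces of $\ell_p^m$ \cite{bdgjn,flm}.

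We show that neither side of \eqref{eq:known} is sharp. For $s\geqslant\delta^{-2/(p-2)}$ and $N\geqslant s/\delta$ (see Theorem \ref{thm:main}),
$$
m_p(s,N,\delta)\ \asymp\ \frac{s^{p/2}}{\delta}\,\log\frac Ns\ \times
\begin{cases}
1,&p=4,6,8,\ldots,\\
(\log(1/\delta))^{p/2-1},&\text{all other }p>2.
\end{cases}
$$
The upper bound is attained by random matrices with bounded entries. The main work is the lower bound, which applies to every matrix. We form alternating averages of $\|\Phi x\|_p^p$ that nearly vanish under RIP$_{p,2}$, but to which all rows contribute with the same sign. This turns RIP$_{p,2}$ into information about individual rows. First, few rows can keep a constant sign and a large size on a large set of columns. Second, if $p$ is not even, the entries of a typical row must have tails at least as heavy as Gaussian tails, down to probability $\delta^{c}$. A greedy selection of columns plays these two facts against each other.

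Several ingredients are classical. The special role of even exponents is familiar from the equimeasurability theorem of Plotkin and Rudin \cite{plotkin,rudin}. We use the Fourier representation of absolute moments \cite{vonbahr}, and our tail estimate is a quantitative form of P\'olya's characterization of the normal law \cite{polya}. Collecting columns with a common sign pattern is a standard device in lower bounds; see \cite{nn}. Lower bounds in terms of the distortion are known for Euclidean spaces of fixed dimension \cite{blm,llw} and for worst-case subspaces of $L_p$ \cite{lww}. The last paper also uses the nonvanishing of alternating averages of $|\cdot|^p$ for non-even $p$.

Section \ref{sec:main} proves the main theorem. Section \ref{sec:cons} treats the case $N=s$, which is Dvoretzky's theorem for $\ell_p^m$ (see Theorem \ref{thm:dv}), and then prior support information (see Theorem \ref{thm:prior}).

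We use the following notation. The exponent $p\in(2,\infty)$ is fixed, and ``$p$ is even'' means that it is an even integer. Constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $p$ unless stated otherwise. We write $[N]=\{1,\ldots,N\}$, and $e_j$ is the $j$-th coordinate vector. The rows of $\Phi$ are $a_r=(a_{rj})_{j\in[N]}$. The characteristic function of a random variable $X$ is $\varphi_X$. The $p$-th absolute moment of a standard normal variable is $\gamma_p$.

\section{RIP$_{p,2}$ and Its Optimal Number of Measurements}\label{sec:main}

We first state the main theorem. We then construct matrices that attain the bound and prove that no matrix does better.

\subsection{RIP$_{p,q}$}

\begin{definition}[see \cite{jhf,ll}]\label{def:rip}
A matrix $\Phi\in\R^{m\times N}$ satisfies RIP$_{p,q}$ of order $s$ with constant $\delta$ if, for some $\mu>0$,
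\begin{equation}\label{eq:rip}
\mu(1-\delta)^{1/q}\|x\|_q\leqslant\|\Phi x\|_p\leqslant\mu(1+\delta)^{1/q}\|x\|_q
\end{equation}
holds for every $x\in\R^N$ with at most $s$ nonzero entries.
\end{definition}

Throughout, $0<\delta\leqslant1/2$. Put $\Lambda_p(\delta)=1$ if $p$ is even, and $\Lambda_p(\delta)=(\log(1/\delta))^{p/2-1}$ otherwise.

\begin{theorem}\label{thm:main}
Let $2<p<\infty$, $0<\delta\leqslant1/2$, $s\geqslant\delta^{-2/(p-2)}$ and $N\geqslant s/\delta$. Then
\begin{equation}\label{eq:main}
m_p(s,N,\delta)\asymp\delta^{-1}\Lambda_p(\delta)\,s^{p/2}\log(N/s).
\end{equation}
\end{theorem}

\begin{remark}
For fixed $\delta$, the Gaussian bound in \eqref{eq:known} cannot be improved. With probability at least $0.9$ each, the $s$ largest entries of the first row of a standard Gaussian matrix have Euclidean norm $\gtrsim\sqrt{s\log(N/s)}$, and $\|\Phi e_1\|_p\lesssim m^{1/p}$. On these events RIP$_{p,2}$ forces $m\gtrsim(s\log(N/s))^{p/2}$. Gaussian matrices thus lose the factor $(\log(N/s))^{p/2-1}$.
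\end{remark}

\begin{remark}
The lower bound in \eqref{eq:main} holds as soon as $s$ exceeds a constant depending on $p$ (see Proposition \ref{prop:lower}). The hypothesis $s\geqslant\delta^{-2/(p-2)}$ absorbs a second term $\delta^{-2}s\log(eN/s)$ in the upper bound. We do not prove that this term is necessary for smaller $s$.
\end{remark}

\subsection{With bounded random matrices}

\begin{proposition}\label{prop:upper}
There is a bounded symmetric random variable $\xi$, depending only on $p$ and $\delta$, with the following property. If $1\leqslant s\leqslant N$ and
$$
m\geqslant C\big(\delta^{-2}s+\delta^{-1}\Lambda_p(\delta)s^{p/2}\big)\log(eN/s),
$$
then the $m\times N$ matrix of independent copies of $\xi$ satisfies RIP$_{p,2}$ of order $s$ with constant $\delta$, with probability at least $1-(eN/s)^{-s}$.
\end{proposition}

We begin by choosing $\xi$. For a vector $a$ of independent copies of $\xi$, all unit vectors $x$ and all $n\geqslant1$, we require
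\begin{equation}\label{eq:xi}
|\xi|\leqslant\tau,\qquad\tau^{p-2}\lesssim\Lambda_p(\delta),\qquad
\|\ip ax\|_{L_n}\leqslant C\sqrt n,\qquad
\big|\E|\ip ax|^p-\gamma_p\big|\leqslant\gamma_p\delta/4 .
\end{equation}

If $p$ is even, let the law of $\xi$ be the Gauss--Hermite quadrature rule with $p/2+1$ nodes. It has the moments of a standard normal variable up to order $p$, so $\E\ip ax^p=\gamma_p$. It is bounded by a constant, so the third condition follows from Hoeffding's inequality.

If $p$ is not even, let $\xi=g\mathbf 1_{\{|g|\leqslant\tau\}}$ with $g$ standard normal. The third condition follows from $\E\cosh(t\xi)\leqslant\E\cosh(tg)$. For independent copies $\zeta_j$ of $g-\xi$, the inequalities of Khintchine, Minkowski and Cauchy--Schwarz give
$$
\Big\|\sum_jx_j\zeta_j\Big\|_{L_p}\leqslant C\|g-\xi\|_{L_p}\leqslant Ce^{-\tau^2/(4p)}.
$$
Hence \eqref{eq:xi} holds when $\tau^2$ is a large constant multiple of $\log(1/\delta)$.

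We also need the following deviation estimate.

\begin{lemma}\label{lem:chain}
Let $d\geqslant1$, and let $\mathcal S$ be the set of unit vectors in a union of at most $e^d$ subspaces of dimension at most $d$. Let $H:\R\to\R$ satisfy $H(0)=0$ and
$$
|H(z)-H(z')|\leqslant p\min\{M,B\}^{p-2}M|z-z'|,\qquad M=\max\{|z|,|z'|\},
$$
for all possible values $z,z'$ of the variables $\ip ax$, $x\in\mathcal S\cup\{0\}$. If $a_1,\ldots,a_m$ are independent copies of $a$, then with probability at least $1-e^{-d}$,
$$
\sup_{x\in\mathcal S}\Big|\sum_{r=1}^m\big(H(\ip{a_r}x)-\E H(\ip ax)\big)\Big|\leqslant C\big(\sqrt{md}+B^{p-2}d\big).
$$
\end{lemma}

\begin{proof}
For $x,x'\in\mathcal S\cup\{0\}$, put $W=H(\ip ax)-H(\ip a{x'})$ and $M=\max\{|\ip ax|,|\ip a{x'}|\}$. For integers $n\geqslant2$, the Cauchy--Schwarz inequality and \eqref{eq:xi} give
$$
\E|W|^n\leqslant p^nB^{(p-2)(n-2)}\,\E\big[M^{n+2p-4}|\ip a{x-x'}|^n\big]
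\leqslant C^nn!\,B^{(p-2)(n-2)}\|x-x'\|_2^n .
$$
By the moment form of Bernstein's inequality \cite[Theorem 2.10]{boucheron}, a centered sum of $m$ independent copies of $W$ has absolute value at most
\begin{equation}\label{eq:link}
C\|x-x'\|_2\big(\sqrt{mu}+B^{p-2}u\big)
\end{equation}
with probability at least $1-2e^{-u}$.

For $i\geqslant1$, take a $2^{-i}$-net $\mathcal N_i\subset\mathcal S$ of size at most $e^d(3\cdot2^i)^d\leqslant e^{3id}$, and let $\mathcal N_0=\{0\}$. Apply \eqref{eq:link} with $u=8id$ to all pairs in $\mathcal N_i\times\mathcal N_{i-1}$. The total failure probability is at most $\sum_{i\geqslant1}2e^{-2id}\leqslant e^{-d}$. Every $x\in\mathcal S$ is a limit of points $x_i\in\mathcal N_i$ with $\|x_i-x_{i-1}\|_2\leqslant3\cdot2^{-i}$. Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Every $s$-sparse unit vector satisfies $|\ip ax|\leqslant\tau\sqrt s$. Apply Lemma \ref{lem:chain} with $H(z)=|z|^p$, $B=\tau\sqrt s$ and $d=s\log(eN/s)$. By \eqref{eq:xi} and the assumption on $m$,
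$$
\big|m^{-1}\|\Phi x\|_p^p-\gamma_p\big|\leqslant\gamma_p\delta
$$
for all such vectors. Since $p>2$, this implies \eqref{eq:rip} with $q=2$ and $\mu=(m\gamma_p)^{1/p}$.
\end{proof}

\subsection{With arbitrary matrices}

\begin{proposition}\label{prop:lower}
There is $s_0=s_0(p)$ such that, for $s\geqslant s_0$ and $N\geqslant s/\delta$,
$$
m_p(s,N,\delta)\gtrsim\delta^{-1}\Lambda_p(\delta)\,s^{p/2}\log(N/s).
$$
\end{proposition}

In this subsection, $\Phi$ is any matrix satisfying RIP$_{p,2}$ of order $s$ with constant $\delta$, scaled so that $\mu=1$. For $s$-sparse $x$ we then have
\begin{equation}\label{eq:power}
2^{-p/2}\|x\|_2^p\leqslant\|\Phi x\|_p^p\leqslant2^{p/2}\|x\|_2^p,\qquad
\big|\|\Phi x\|_p^p-\|x\|_2^p\big|\leqslant C\delta\|x\|_2^p .
\end{equation}
The proof requires several lemmas. The first records the classical bounds.

\begin{lemma}[see \cite{bdgjn,flm}]\label{lem:classical}
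Let $a_r'$ be the restriction of $a_r$ to $[s]$. Then $\sum_r\|a_r'\|_2^p\gtrsim s^{p/2}$ and $m\gtrsim s^{p/2}$. If $s\geqslant2$, then also $N\leqslant4^m$.
\end{lemma}

\begin{proof}
For a standard Gaussian vector $g$ on $[s]$, we have $\gamma_p\sum_r\|a_r'\|_2^p=\E\|\Phi g\|_p^p\geqslant(s/2)^{p/2}$. Taking $x=a_r'$ in \eqref{eq:power} gives $\|a_r'\|_2\leqslant\sqrt2$, so $m\gtrsim s^{p/2}$. If $s\geqslant2$, the columns have $\ell_p$ norm at most $3/2$ and mutual $\ell_p$ distances at least $1$. Comparing volumes gives $N\leqslant4^m$.
\end{proof}

Let $k\geqslant1$ be an integer, and let $X,Y$ be real random variables with finite $p$-th moments. Define
\begin{align*}
D_k(X,Y)&=2^{-2k}\sum_{I\subset[2k]}(-1)^{|I|}\,\E\Big|\sum_{i\notin I}X_i+\sum_{i\in I}Y_i\Big|^p,\\
Q_k(X,Y)&=\int_0^\infty\Big|\frac{\varphi_X(t)-\varphi_Y(t)}2\Big|^{2k}\frac{dt}{t^{p+1}},
\end{align*}
where all the copies $X_i$ of $X$ and $Y_i$ of $Y$ are independent. The next lemma shows that, in two situations, the sign of $D_k$ does not depend on the laws involved.

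\begin{lemma}\label{lem:sign}
If $p$ is even, then $D_{p/2}(X,-X)=p!\,(\E X)^p$. If $p$ is not even, there is $\kappa_p\ne0$ such that, whenever $2k>p$,
\begin{align*}
D_k(X,-X)&=(-1)^k\kappa_p\,Q_k(X,-X),\\
D_k(X,Y)&=\kappa_p\,Q_k(X,Y)\qquad\text{if $X$ and $Y$ are symmetric.}
\end{align*}
\end{lemma}

\begin{proof}
Let $\nu$ be half the difference of the laws of $X$ and $Y$. Then $D_k(X,Y)$ is the integral of $|z_1+\cdots+z_{2k}|^p$ against $\nu^{\otimes2k}$. Since $\nu$ has total mass zero, any monomial of degree at most $p$ that omits a variable integrates to zero. For $p=2k$ only the term $p!\,z_1\cdots z_p$ remains, which gives the first assertion.

If $p$ is not even, put $h=\lfloor p/2\rfloor$ and
$$
R(z)=\cos z-\sum_{i=0}^h\frac{(-1)^iz^{2i}}{(2i)!}.
$$
The function $R$ has constant sign, and $|R(z)|\lesssim\min\{|z|^{2h},|z|^{2h+2}\}$. As $2h<p<2h+2$, scaling gives
$$
|z|^p=\kappa_p\int_0^\infty R(tz)\frac{dt}{t^{p+1}}
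$$
with a finite nonzero $\kappa_p$. Insert $z=z_1+\cdots+z_{2k}$ and apply Fubini's theorem. The polynomial part of $R$ has degree $2h<2k$ and integrates to zero. Hence
$$
D_k(X,Y)=\kappa_p\int_0^\infty\operatorname{Re}\Big[\Big(\frac{\varphi_X(t)-\varphi_Y(t)}2\Big)^{2k}\Big]\frac{dt}{t^{p+1}}.
$$
The difference $\varphi_X-\varphi_Y$ is purely imaginary if $Y=-X$, and real if both variables are symmetric.
\end{proof}

We apply this to all rows at once. For random vectors $U,V\in\R^N$ with finite $p$-th moments, take independent copies and put $x_I=\sum_{i\notin I}U_i+\sum_{i\in I}V_i$ for $I\subset[2k]$. Set
$$
\mathcal M=2^{-2k}\sum_I\E\|x_I\|_2^p,\qquad
\mathcal E=2^{-2k}\sum_I(-1)^{|I|}\,\E\|x_I\|_2^p .
$$
Suppose that every $x_I$ is $s$-sparse. By \eqref{eq:power}, the sum $\sum_rD_k(\ip{a_r}U,\ip{a_r}V)$ differs from $\mathcal E$ by at most $C\delta\mathcal M$. If one and the same case of Lemma \ref{lem:sign} applies to all rows, the summands have a common sign, and so
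\begin{equation}\label{eq:transfer}
\sum_{r=1}^m\big|D_k(\ip{a_r}U,\ip{a_r}V)\big|\leqslant C\delta\mathcal M+|\mathcal E| .
\end{equation}
Here $C$ does not depend on $k$. For a standard Gaussian vector $g\in\R^N$ we have $\gamma_p\|x\|_2^p=\E|\ip gx|^p$. Therefore
\begin{equation}\label{eq:euclid}
\gamma_p\,\mathcal E=\E_g\,D_k(\ip gU,\ip gV),
\end{equation}
where $D_k$ is computed with $g$ held fixed.

For the rest of this subsection, $k=\lceil p/2\rceil$. The following smoothing inequality passes from $Q_k$ to tail probabilities.

\begin{lemma}\label{lem:smooth}
If $p$ is not even, then for all $z\in\R$ and $w>0$,
\begin{equation}\label{eq:smooth}
\PP(X\geqslant z-2w)\geqslant\PP(Y\geqslant z)-C\big(w^{-p}Q_k(X,Y)\big)^{1/(2k)}.
\end{equation}
For every $p>2$, if $Y\geqslant b>0$ almost surely, then $|D_k(Y,-Y)|\gtrsim b^p$.
\end{lemma}

\begin{proof}
Let $W$ be uniform on $[-w,w]$ and independent of $X$ and $Y$. By the Fourier inversion formula, the distribution functions of $X+W$ and $Y+W$ differ everywhere by at most
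$$
\frac1\pi\int_0^\infty|\varphi_X(t)-\varphi_Y(t)|\min\Big\{1,\frac1{wt}\Big\}\frac{dt}t .
$$
Apply H\"older's inequality for the measure $dt/t$, with exponents $2k$ and $2k/(2k-1)$, to the factors
$$
|\varphi_X(t)-\varphi_Y(t)|\,t^{-p/(2k)}\qquad\text{and}\qquad t^{p/(2k)}\min\{1,1/(wt)\}.
$$
The first has norm $2Q_k(X,Y)^{1/(2k)}$. The second has norm $Cw^{-p/(2k)}$, because $0<p/(2k)<1$. Comparing the two distribution functions at $z-w$ gives \eqref{eq:smooth}.

For even $p$, the last assertion is immediate from Lemma \ref{lem:sign}. Otherwise, \eqref{eq:smooth} with $X=-Y$, $z=b$ and $w=b/2$ gives $Q_k(Y,-Y)\gtrsim b^p$, and Lemma \ref{lem:sign} applies again.
\end{proof}

For a nonempty set of columns $J\subset[N]$, define
$$
\beta_r(J)=\max\Big\{0,\ \min_{j\in J}a_{rj},\ \min_{j\in J}(-a_{rj})\Big\},\qquad
\Psi(J)=\sum_{r=1}^m\beta_r(J)^p .
$$
Thus $\Psi(J)$ measures the rows that keep a constant sign on $J$. Each $\beta_r(J)$ can only increase when $J$ shrinks.

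\begin{lemma}\label{lem:rect}
If $|J|\geqslant s\geqslant2k$, then $\Psi(J)\lesssim\delta s^{-p/2}+|J|^{-p/2}$.
\end{lemma}

\begin{proof}
Let $n=\lfloor s/(2k)\rfloor\asymp s$, and let $j_1,\ldots,j_n$ be independent and uniform in $J$. Take
$$
U=n^{-1/2}\sum_{l=1}^ne_{j_l},\qquad V=-U .
$$
All $x_I$ are $s$-sparse. If $\beta_r(J)>0$, one of the variables $\pm\ip{a_r}U$ is always at least $\sqrt n\,\beta_r(J)$. By Lemma \ref{lem:smooth} and \eqref{eq:transfer},
$$
n^{p/2}\Psi(J)\lesssim\delta\mathcal M+|\mathcal E| .
$$
We have $\|U\|_2^2=n^{-1}\sum_l(1+K_l)$, where $K_l=\#\{l'\ne l:j_{l'}=j_l\}$. Each $K_l$ is binomial with mean at most one, so its moments are bounded. Minkowski's inequality gives $\mathcal M\lesssim1$.

It remains to show that $|\mathcal E|\lesssim(n/|J|)^{p/2}$, for which we use \eqref{eq:euclid} and Lemma \ref{lem:sign}. For even $p$ this is immediate, since $\E_U\ip gU$ is a centered normal variable of variance $n/|J|$.

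For other $p$, the characteristic function of $\ip gU$ given $g$ is $\psi(t)^n$, where
$$
\psi(t)=\frac1{|J|}\sum_{j\in J}e^{itg_j/\sqrt n}.
$$
Since $|\psi|\leqslant1$, we have $|\operatorname{Im}\psi^n|\leqslant\min\{1,n|\operatorname{Im}\psi|\}$. The variables $\sin(tg_j/\sqrt n)$ are independent, symmetric and bounded in absolute value by $t|g_j|/\sqrt n$. Khintchine's inequality thus gives $\|n\operatorname{Im}\psi(t)\|_{L_{2k}}\leqslant Ct\sqrt{n/|J|}$. As $2k>p$,
$$
|\mathcal E|\lesssim\int_0^\infty\min\big\{1,t\sqrt{n/|J|}\big\}^{2k}\frac{dt}{t^{p+1}}\lesssim(n/|J|)^{p/2}.
$$
This completes the proof.
\end{proof}

In the opposite direction, every large set of columns contains many large entries. For $0<\eta\leqslant1$, let $\alpha_r(J,\eta)$ be the largest $\alpha$ such that $|a_{rj}|\geqslant\alpha$ for at least $\eta|J|$ indices $j\in J$.

\begin{lemma}\label{lem:tail}
There are an integer $n_0\geqslant4k$ and constants $c_0,c_1>0$, depending only on $p$, with the following property. Let $s\geqslant n_0$ and $|J|\geqslant\delta^{-2/p}$. Then
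\begin{equation}\label{eq:tail}
\sum_{r=1}^m\alpha_r\big(J,(4n_0)^{-\lambda}\big)^p\geqslant c_1\lambda^{p/2}
\end{equation}
holds for $\lambda=1$. If $p$ is not even, it also holds for every $\lambda\in\{2,4,8,\ldots\}$ with $\lambda\leqslant c_0\log(1/\delta)$.
\end{lemma}

\begin{proof}
Let $U=\varepsilon e_j$, where $j$ is uniform in $J$ and $\varepsilon$ is an independent random sign. Let $U_1,U_2,\ldots$ be independent copies, and put $\rho_r=\alpha_r(J,1/n_0)$.

We first show that $\sum_r\rho_r^p\gtrsim1$. The vector $x=n_0^{-1/2}\sum_{l\leqslant n_0}U_l$ is $s$-sparse and $\E\|x\|_2^2=1$. By \eqref{eq:power} and Jensen's inequality, $\sum_r\E|\ip{a_r}x|^p\geqslant2^{-p/2}$.

Fix $r$, and split $\ip{a_r}{U_l}=Z_l'+Z_l$, where $Z_l$ equals $\ip{a_r}{U_l}$ if its absolute value exceeds $\rho_r$, and is zero otherwise. By Khintchine's inequality, $\E|n_0^{-1/2}\sum_lZ_l'|^p\leqslant C\rho_r^p$. Let $K_l$ count the indices $l'\ne l$ with $Z_{l'}\ne0$. It is independent of $Z_l$ and binomial with mean at most one. H\"older's inequality gives
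$$
\E\Big|\sum_lZ_l\Big|^p\leqslant\sum_l\E\big[(1+K_l)^{p-1}|Z_l|^p\big]\leqslant Cn_0\,\E|\ip{a_r}U|^p .
$$
Since $\sum_r\E|\ip{a_r}U|^p\leqslant2^{p/2}$, we obtain
$$
2^{-p/2}\leqslant C\sum_r\rho_r^p+Cn_0^{1-p/2},
$$
with $C$ independent of $n_0$. Fix $n_0$ large. Then $\sum_r\rho_r^p\geqslant c_2$ for a constant $c_2>0$, which proves \eqref{eq:tail} for $\lambda=1$.

Now suppose that $p$ is not even. Apply \eqref{eq:transfer} to the symmetric vectors $U$ and $V=(U_1+U_2)/\sqrt2$. Each $x_I$ is $4k$-sparse and has bounded norm. Moreover, $\|x_I\|_2^2=2k$ unless two sampled indices coincide, which has probability at most $C/|J|$. Hence $\mathcal M\lesssim1$ and $|\mathcal E|\lesssim1/|J|$. With $q_r=Q_k(\ip{a_r}U,\ip{a_r}V)$, Lemma \ref{lem:sign} yields
$$
\sum_rq_r\lesssim\delta+|J|^{-1}\lesssim\delta^{2/p}.
$$
Call a row good if $\rho_r>0$ and $q_r\leqslant C'\delta^{2/p}\rho_r^p$. For a large enough constant $C'$, the sum of $\rho_r^p$ over the good rows is at least $c_2/2$.

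Fix a good row, and write $X=\ip{a_r}U$, $Y=\ip{a_r}V$ and $\rho=\rho_r$. By independence, $\PP(Y\geqslant\sqrt2z)\geqslant\PP(X\geqslant z)^2$. So \eqref{eq:smooth} with $w=\rho/10$ gives
\begin{equation}\label{eq:double}
\PP\big(X\geqslant\sqrt2z-\rho/5\big)\geqslant\PP(X\geqslant z)^2-\vartheta,\qquad\vartheta=C\delta^{1/(kp)} .
\end{equation}
Choose $c_0$ so small that $2\leqslant\lambda\leqslant c_0\log(1/\delta)$ implies $\vartheta\leqslant\delta^{1/(2kp)}\leqslant(4n_0)^{-\lambda}$.

Put $z_0=\rho$ and $z_{i+1}=\sqrt2z_i-\rho/5$. The fixed point of this recursion lies in $(0,\rho/2)$, so $z_i\geqslant2^{i/2}\rho/2$. Put also $b_i=2(4n_0)^{-2^i}$, so that $b_{i+1}=b_i^2/2$. By symmetry, $\PP(X\geqslant z_0)\geqslant1/(2n_0)=b_0$. Induction with \eqref{eq:double} gives $\PP(X\geqslant z_i)\geqslant b_i$ as long as $2^i\leqslant\lambda$. Taking $2^i=\lambda$, we conclude that
$$
\alpha_r\big(J,(4n_0)^{-\lambda}\big)\geqslant\sqrt\lambda\,\rho_r/2 .
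$$
Summing the $p$-th powers over the good rows proves \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Put $L=\log(N/s)\geqslant\log(1/\delta)$. Decrease $c_0$ so that $c_0\log(8n_0)\leqslant1-2/p$. If $p$ is even, let $\lambda=1$. Otherwise, let $\lambda$ be the largest power of two not exceeding $\max\{1,c_0\log(1/\delta)\}$. In both cases $\lambda^{p/2-1}\gtrsim\Lambda_p(\delta)$. Define
$$
K=\Big\lfloor\frac{(1-2/p)L}{\lambda\log(8n_0)}\Big\rfloor .
$$
If $K=0$, then $\lambda=1$ and both $L$ and $1/\delta$ are bounded by constants, so Lemma \ref{lem:classical} suffices. We may therefore assume $K\geqslant1$, in which case $K\gtrsim L/\lambda$.

Call $J$ large if $|J|\geqslant s(N/s)^{2/p}$. A large set has $|J|\geqslant s\delta^{-2/p}$. By Lemma \ref{lem:rect},
\begin{equation}\label{eq:cap}
\Psi(J)\leqslant C\delta s^{-p/2}\qquad\text{for every large }J .
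\end{equation}
Choose $s_0\geqslant n_0$ so that the right side is at most $c_1/2$ for $s\geqslant s_0$.

Let $J$ be large, and write $\alpha_r=\alpha_r(J,(4n_0)^{-\lambda})$. By \eqref{eq:tail} and \eqref{eq:cap}, some row $r$ satisfies
$$
\alpha_r^p-\beta_r(J)^p\geqslant\frac{c_1\lambda^{p/2}}{2m}.
$$
Let $J'$ be the larger of the two sets $\{j\in J:\pm a_{rj}\geqslant\alpha_r\}$. Then $\beta_r(J')\geqslant\alpha_r$, and no other $\beta_{r'}$ decreases. Consequently,
$$
|J'|\geqslant(8n_0)^{-\lambda}|J|,\qquad\Psi(J')\geqslant\Psi(J)+\frac{c_1\lambda^{p/2}}{2m}.
$$

Start from $J=[N]$ and repeat this step $K$ times. Every set obtained has at least $Ne^{-(1-2/p)L}=s(N/s)^{2/p}$ elements, so it is large. Applying \eqref{eq:cap} to the last one gives
$$
\frac{K\lambda^{p/2}}m\lesssim\delta s^{-p/2}.
$$
Hence $m\gtrsim\delta^{-1}\lambda^{p/2-1}s^{p/2}L$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
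The hypotheses give $\delta^{-2}s\leqslant\delta^{-1}s^{p/2}$ and $N\geqslant2s$. The upper bound thus follows from Proposition \ref{prop:upper}. For $s\geqslant s_0$, the lower bound is Proposition \ref{prop:lower}. For $s<s_0$, the hypotheses force $s\geqslant2$ and $\delta\geqslant s_0^{1-p/2}$. The right side of \eqref{eq:main} is then at most $C\log N$, and Lemma \ref{lem:classical} applies.
\end{proof}

\section{Euclidean Sections and Prior Support Information}\label{sec:cons}

We now consider two situations in which the support is wholly or partly known.

\subsection{With known support}

For $N=s$, the number $m_p(s,s,\delta)$ is the least $m$ for which $\ell_p^m$ contains an almost Euclidean subspace of dimension $s$, with accuracy $\delta$ as in \eqref{eq:rip}. Paouris, Valettas and Zinn \cite{pvz} showed that random subspaces give
\begin{equation}\label{eq:pvz}
m_p(s,s,\delta)\lesssim\delta^{-2}s+\delta^{-1}s^{p/2}.
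\end{equation}
For even $p$, the space $\ell_2^N$ embeds isometrically into $\ell_p^m$ with $m\leqslant\binom{N+p-1}{p}$ \cite{lv}. Random subspaces are then far from optimal for small $\delta$, and some hypothesis such as $N\geqslant s/\delta$ is needed in Proposition \ref{prop:lower}. For all other $p$, the second term of \eqref{eq:pvz} is nearly optimal among all subspaces.

\begin{theorem}\label{thm:dv}
If $p>2$ is not even and $s\geqslant C\log^2(1/\delta)$, then
$$
m_p(s,s,\delta)\gtrsim\frac{s^{p/2}}{\delta\,(\log(1/\delta))^{p+1/2}} .
$$
\end{theorem}

\begin{proof}
This time we let $k$ grow. Take $k=\lceil p/2+1+\log_2(1/\delta)\rceil\asymp\log(1/\delta)$, and choose $C$ so that $s\geqslant k^2$. Let $\Phi\in\R^{m\times s}$ satisfy \eqref{eq:power}. Let $a$ be its row of largest Euclidean norm, and put $v=a/\|a\|_2$. For a standard Gaussian vector $G\in\R^s$, take
$$
U=bv+G/\sqrt s,\qquad V=-U,\qquad b=\frac1{2\sqrt k}.
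$$
For every $u\in\R^s$,
\begin{equation}\label{eq:qg}
Q_k(\ip uU,\ip uV)=\int_0^\infty\sin^{2k}\big(tb\ip uv\big)\,e^{-kt^2\|u\|_2^2/s}\frac{dt}{t^{p+1}} .
\end{equation}

For $u=a$, substitute $z=tb\|a\|_2$ and keep only the interval $|z-\pi/2|\leqslant1/(2\sqrt k)$. There $\sin^{2k}z\geqslant3/4$, and the exponential factor equals $e^{-4k^2z^2/s}\geqslant c$. So \eqref{eq:qg} is at least $c\|a\|_2^pk^{-(p+1)/2}$.

Next we estimate the right side of \eqref{eq:transfer}. The vector $x_I$ has the law of $(2k-2|I|)bv+\sqrt{2k/s}\,G$, so $\mathcal M\lesssim k^{p/2}$. To bound $\mathcal E$, put $u=g$ in \eqref{eq:qg} and use $|\sin z|\leqslant|z|$. The length and the direction of $g$ are independent, so \eqref{eq:euclid} gives
$$
|\mathcal E|\lesssim b^{2k}\,\frac{\Gamma(k-p/2)}{k^{k-p/2}}\ \E\Big(\frac{\sqrt s\,\ip gv}{\|g\|_2}\Big)^{2k}\ \E\Big(\frac{\|g\|_2^2}s\Big)^{p/2}.
$$
The quotient involving $\Gamma$ is at most one, and the last expectation is bounded. Since $\E\|g\|_2^{2k}\geqslant s^k$, the first expectation is at most $\E\ip gv^{2k}\leqslant(2k)^k$. Thus $|\mathcal E|\lesssim2^{-k}\leqslant\delta$.

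The constants in Lemma \ref{lem:sign} and \eqref{eq:transfer} do not depend on $k$. Keeping only the row $a$ in \eqref{eq:transfer}, we obtain $\|a\|_2^p\lesssim\delta k^{p+1/2}$. Lemma \ref{lem:classical} gives $m\|a\|_2^p\gtrsim s^{p/2}$, and the theorem follows.
\end{proof}

\begin{remark}
The number $m_p(s,N,\delta)$ is nondecreasing in $N$, and $\log(eN/s)\lesssim\log(1/\delta)$ for $N\leqslant s/\delta$. Hence, for non-even $p$ and $s\geqslant\delta^{-2/(p-2)}$, formula \eqref{eq:main} with $\log(eN/s)$ holds for all $N\geqslant s$, up to powers of $\log(1/\delta)$. We do not know whether the logarithm in Theorem \ref{thm:dv} can be removed.
\end{remark}

\subsection{With prior support information}

Given a support estimate $\widetilde T\subset[N]$, it is natural to impose \eqref{eq:rip} on the vectors with at most $s$ nonzero entries outside $\widetilde T$. The costs of the known and the unknown parts of the support then add.

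\begin{theorem}\label{thm:prior}
Let $|\widetilde T|=\tilde s\geqslant1$, $s\geqslant2$ and $N\geqslant2(\tilde s+s)$. The least number of rows for which \eqref{eq:rip}, with $q=2$, can hold for all vectors with at most $s$ nonzero entries outside $\widetilde T$ has order
$$
\tilde s^{\,p/2}+s^{p/2}\log(N/s),
$$
with constants depending only on $p$ and $\delta$.
\end{theorem}

\begin{proof}
For the lower bound, apply Lemma \ref{lem:classical} to the columns in $\widetilde T$. To the remaining $N-\tilde s\geqslant\max\{2s,N/2\}$ columns, apply Proposition \ref{prop:lower} with $\delta=1/2$, or Lemma \ref{lem:classical} if $s<s_0$.

For the upper bound, use the entries from \eqref{eq:xi}. Put $H_1(z)=\min\{|z|,B_0\}^p$ and $H_2(z)=(|z|-B_0/4)_+^p$. For all real $z',z''$,
\begin{equation}\label{eq:split}
0\leqslant|z'+z''|^p-H_1(z'+z'')\leqslant4^p\big(H_2(z')+H_2(z'')\big).
\end{equation}
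By \eqref{eq:xi}, we can choose $B_0=B_0(p,\delta)$ so that $4^p\,\E H_2(\ip au)\leqslant\gamma_p\delta/16$ for all unit vectors $u$. Let $d_0=s\log(eN/s)$, and apply Lemma \ref{lem:chain} three times:
\begin{itemize}
\item to $H_1$ on all admissible unit vectors, with $B=B_0$ and $d=\tilde s+d_0$;
\item to $H_2$ on the unit vectors supported in $\widetilde T$, with $B=\tau\sqrt{\tilde s}$ and $d=2\tilde s$;
\item to $H_2$ on the $s$-sparse unit vectors, with $B=\tau\sqrt s$ and $d=d_0$.
\end{itemize}
The three events hold together with probability at least $1-3e^{-2}>0$. If $m$ is a large multiple of the stated order, each of the three deviations is at most $4^{-p}m\gamma_p\delta/16$.

Write an admissible unit vector as $x=x'+x''$, with $x'$ supported in $\widetilde T$ and $x''$ supported outside it. Both parts have norm at most one, and $H_2$ is nondecreasing in $|z|$. So \eqref{eq:split} and \eqref{eq:xi} give $|m^{-1}\|\Phi x\|_p^p-\gamma_p|\leqslant\gamma_p\delta$, which implies \eqref{eq:rip}.
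\end{proof}

\begin{remark}
These results quantify the gap between the two properties considered in \cite{ll}. For weights in $[\theta,1]$ with $\theta>0$ fixed, order $s\log(N/s)$ Gaussian measurements suffice for $\omega$-RNSP$_{p,2}$ \cite{dlr,ll}. This many are also necessary, because the property implies the usual null space property; see \cite[Theorem 10.11]{fr}. For fixed $\delta$, the optimal numbers of measurements for RIP$_{p,2}$ and $\omega$-RNSP$_{p,2}$ therefore differ by a factor of order exactly $s^{p/2-1}$, independently of $N$.
\end{remark}

\end{document}
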